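# One error-mitigated sample from a quantum circuit Born machine costs as much as tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error mitigation recovers noiseless expectation values at constant overhead whenever the total error rate is constant. A generative model, however, must return samples. Here we determine the cost of one mitigated sample. For a known invertible channel on a fixed number of the $n$ output qubits, we prove a dichotomy over all adaptive single-copy protocols. Either post-selection gives exact samples at constant expected cost, or total variation error $\delta$ requires $\Theta(2^n/\delta)$ executions, as many as learning the entire state. For Haar-random states, lowering white or bit-flip noise by any fixed amount already costs $\Omega(2^n)$. Under white noise of strength $\gamma$, joint measurements on $t$ copies still need $\Theta(2^n/\delta)$ executions until $t$ is of order $\gamma/\delta$, where the cost becomes independent of $n$. Finally, if factoring is classically hard, efficient mitigation by sparse Pauli insertion cannot beat a raw sample on certain fully known circuits of polynomial size.

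## 1 Introduction

A quantum circuit Born machine generates data by measuring a parameterized quantum state [1]. On hardware, noise becomes part of the model. Ngo *et al.* [2] recently proposed treating its strength as a regularization parameter. Their framework, GENIE, selects a residual noise level during training and realizes it by probabilistic error reduction (PER) [3,4]. They note that below the hardware level the result is a quasi-probability model, which supplies only weighted averages, and they evaluate it through its exact output distribution. Deploying it as a generator would require drawing strings from that distribution.

This task is called strong error mitigation [5], and extending mitigation to sampling is a recognized open problem [6,7]. Liu and Cai [7] estimate the mitigated histogram and sample from it. Onishi, Hahn and Takagi [8] use rejection sampling with estimated acceptance ratios. At constant noise, both analyses give $O(2^n/\delta^2)$ executions in the worst case. Neither excludes a far cheaper protocol that measures in other bases, adapts to its outcomes or entangles several copies.

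Existing lower bounds do not exclude one either. The known limits on mitigation [5,9,10] rest on the loss of distinguishability under accumulated noise. They give no exponential bound at constant total error rate, which is the regime where mitigation is used. Quek *et al.* [5] also show that mitigated expectation values alone do not yield samples, but their algorithms never see individual outcomes. Li *et al.* [11] prove that measure-and-prepare purification needs $\Omega(2^n/\delta)$ copies. Their output is a quantum state, which is costly to prepare from measurements even without noise, whereas a noiseless sample costs one copy. Two questions therefore remain: (i) how many executions does one mitigated sample require? (ii) which additional resource makes it cheap?

We answer both with a lower-bound method based on Harnack's inequality.

- **A dichotomy for local noise.** We identify exactly the channels whose effect on samples can be removed by post-selection. For every other invertible channel, the optimal single-copy cost is $\Theta(2^n/\delta)$. An exponential cost persists for typical states and for every partial reduction of the noise.
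- **A threshold for joint measurements.** Under white noise, measuring $t$ copies at a time reduces the sampling error by a factor of order $t$. A larger reduction costs as much as tomography.
- **Hardness for known circuits.** Assuming that factoring is classically hard, we construct polynomial-size circuits with ordinary gate noise on which PER has constant overhead, yet no efficient protocol that inserts few Paulis improves on one raw sample.

## 2 Results

### 2.1 Preliminaries

**Noisy Born machines.** Let $D=2^n$, and let $e_x$, $x\in\{0,1\}^n$, be the computational basis. The ideal circuit prepares a unit vector $\psi$, with Born distribution $q_\psi(x)=|\psi_x|^2$. One execution returns a copy of $\mathcal N(\psi\psi^\dagger)$, where the channel $\mathcal N$ is known. We consider *local noise* $\mathcal N=\mathrm{id}\otimes\Phi$, where $\Phi$ maps the last $k$ qubits to a finite-dimensional system, and *white noise*
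$$\mathcal N(X)=(1-\gamma)X+\gamma\operatorname{Tr}(X)\,I/D .$$

**Protocols.** A *$t$-copy protocol* works in rounds. Each round applies an arbitrary noiseless measurement to at most $t$ fresh copies and keeps the classical outcome. The measurement may depend on all earlier outcomes, and classical computation is unlimited. After using at most $N$ copies, the protocol outputs a string or aborts. For Pauli noise on the output, PER followed by any post-processing has $t=1$. Virtual distillation [12,13] with $t$ replicas is a $t$-copy protocol.

**Sampling cost.** Let $F_\psi(x)$ be the probability of the output $x$. The error is the total variation distance $\max_S|F_\psi(S)-q_\psi(S)|$. We write $N_t(\delta)$ for the least $N$ at which some $t$-copy protocol has error at most $\delta$ for every $\psi$. Only one string is requested, so the protocol need not learn anything about $\psi$. The task is a quantum counterpart of sampling correction [14].

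### 2.2 Local noise is removed by post-selection or by tomography

Call $\Phi$ *heralded* if, for every $a\in\{0,1\}^k$,
$$\operatorname{supp}\Phi(e_ae_a^\dagger)\not\subseteq\operatorname{supp}\Phi(I-e_ae_a^\dagger).\tag{1}$$
This is the known condition for unambiguous discrimination of the noisy basis states [15].

**Theorem 1 (Dichotomy for local noise).** *For every channel $\Phi$ on $k$ qubits there are constants $c,C>0$ such that the following hold for all $n>k$ and $0<\delta\le1/2$.*

1. *If $\Phi$ is heralded, a single-copy measurement accepts with probability at least $c$ and then returns an exact sample of $q_\psi$. Hence $N_1(\delta)\le C\log(1/\delta)$.*
2. *If $\Phi$ is not heralded and $\delta\le c$, then $N_1(\delta)\ge c\,2^n/\delta$.*
3. *If $\Phi$ is injective as a linear map, then $N_1(\delta)\le C\,2^n/\delta$.*

Known unitary errors and partial erasure are heralded. Amplitude damping and single-qubit Pauli channels with bit-flip probability in $(0,1)$ are not. The rate $2^n/\delta$ is also the cost of learning a pure state to infidelity $\delta$, so no intermediate regime exists.

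For example, suppose that one qubit of an otherwise perfect device is flipped with probability $\epsilon<1/2$. Expectation values can be corrected with overhead $(1-2\epsilon)^{-2}$. A sample needs $\Omega(\epsilon2^n/\delta)$ executions once $\delta/\epsilon$ is below an absolute constant. Independent output noise on the other qubits can be absorbed into the measurement, so it leaves this lower bound intact.

### 2.3 Every reduction of the noise level is exponentially expensive

GENIE removes only part of the noise, and one might hope that this is cheaper, at least for typical states. Let the *level* $\gamma$ denote either the weight $\gamma<1$ of white noise or the bit-flip probability $\gamma<1/2$ of a Pauli channel on the last qubit. Let $q_\psi^{\gamma'}$ be the output distribution under the same type of noise at level $\gamma'$.

**Theorem 2 (Partial mitigation of typical states).** *For every $0\le\gamma'<\gamma$ there are $c,\delta_0>0$ such that the following holds for all large $n$. Suppose that a single-copy protocol receives copies at level $\gamma$, and that its output is within total variation distance $\delta_0$ of $q_\psi^{\gamma'}$ on average over Haar-random $\psi$. Then $N\ge c\,2^n$.*

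For invertible noise the order $2^n$ is attained by sampling from $q_\psi$ (Lemma 5, Methods) and adding the residual noise classically. The PER overhead varies continuously with the residual level. The sampling cost instead equals one at the hardware level and is exponential at every fixed level below it.

### 2.4 Joint measurements help only above a threshold

**Theorem 3 (Threshold for joint measurements).** *There are absolute constants $c,C>0$ such that, for white noise with $2^{-n/5}\le\delta\le\gamma\le1/2$,*
$$N_t(\delta)=\Theta\!\left(\frac{2^n}{\delta}\right)\ \text{ if }t\le\frac{c\gamma}{\delta},\qquad N_t(\delta)=O\!\left(\frac\gamma\delta\log\frac1\delta\right)\ \text{ if }t\ge\frac{C\gamma}{\delta}.$$
*The implied constants are absolute.*

The second bound comes from known purification by swap tests [16]. The first shows that the joint measurements used there cannot be replaced by adaptivity, post-selection or computation. Virtual distillation suppresses the bias of expectation values exponentially in $t$ [12,13]. For samples, every $t$-copy protocol that is cheaper than tomography leaves an error of order $\gamma/t$.

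### 2.5 Knowing the circuit does not remove the barrier

The preceding protocols see the circuit only through its executions. We now reveal the circuit and use the gate noise of Ref. [2]. Each two-qubit gate is followed by two noisy locations. Each of the $L$ locations independently suffers a uniformly random $X$, $Y$ or $Z$ error with probability $\lambda/L$. The $n$ output qubits are measured and the work qubits are discarded, which gives a distribution $q^\lambda$.

An *insertion protocol* is a classical probabilistic polynomial-time algorithm that receives the circuit and $\lambda$. It may execute the circuit repeatedly, each time inserting adaptively chosen Paulis at up to $n/4$ locations. PER inserts $O(\lambda)$ Paulis on average, exceeds this allowance with negligible probability, and has overhead at most $e^{4\lambda+o(1)}$ for expectation values.

**Assumption 1 (Factoring).** No classical circuit family of polynomial size factors the product of two random $n$-bit primes with non-negligible probability.

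**Theorem 4 (Hardness for known circuits).** *Fix $0\le\lambda'<\lambda$ and put $\Delta=(e^{-2\lambda'/3}-e^{-2\lambda/3})/2$. Under Assumption 1, there is an efficiently samplable ensemble of polynomial-size circuits on which the output of every insertion protocol has expected total variation distance at least $\Delta-o(1)$ from $q^{\lambda'}$. One unmodified execution has distance $\Delta+o(1)$.*

## 3 Discussion

These results separate two uses of mitigation in generative modelling. Training needs expectation values, for which a residual noise level can be realized at moderate cost. Generation needs samples, for which the same level generally costs order $2^n$ executions. In the models studied here, cheap mitigated samples require heralded errors or a sufficiently wide joint measurement.

The results have three limitations. First, Theorems 1–3 place the noise at the output and use general states, most of which have no small circuit. Theorem 4 covers small circuits and gate noise, but it is conditional, and it uses engineered circuits with unread work qubits. Error detection within the circuit, and methods that exploit special structure, are not excluded. Second, the bounds concern total variation and do not prevent a sampler from matching a kernel loss. Third, the constants are not optimized and say little about the 10 to 12 qubits simulated in Ref. [2].

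Natural next steps are to locate the threshold of Theorem 3 for local noise and to extend Theorem 4 to circuits in which every qubit is read.

## 4 Methods

This section states the lemmas and explains how they fit together. The Supplementary Notes contain the complete proofs.

### 4.1 A four-point inequality

We vary the amplitude $w$ of one string $x$, together with the amplitudes $y\in\mathbb C^d$ of the strings that noise confuses with $x$. The string $x$ is output with exponentially small probability, so we need a multiplicative comparison between states.

Given $r,m>0$, put $R=30r+r^2/m$. Let $\omega$ have density
$$2\,\frac{R^2-r^2}{|w-r|^2}-1$$
with respect to the uniform probability measure on $|w|=R$. The fraction is the Poisson kernel, which is at least $29/31$, so $\omega$ is a probability measure.

Let $y$ be uniform on the unit sphere of $\mathbb C^d$, and let $w\sim\omega$ be independent of it. Put $\beta=\exp\mathbb E\log|y_1|\in(0,1]$ and $K=4/\beta^2$. Let $\mu_0,\mu_1,\mu_2,\mu_3$ be the laws of
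$$(r,0),\qquad(r,Ky),\qquad(0,y),\qquad(w,y),$$
and let $\mu=\frac12\mu_1+\frac14\mu_2+\frac14\mu_3$. All these points have squared norm at most $\ell=R^2+K^2$. For $d=0$ we omit $y$ and take $\ell=R^2$. A continuous function $Q\ge0$ is *admissible* if
$$\log Q(r,0)\le\int\log Q\,d\mu.\tag{2}$$

Products of admissible functions are admissible. The Born weight $|w|^2$ is not, because it vanishes on the support of $\mu_2$. The next two lemmas will show that noise makes every measurement probability admissible.

**Lemma 1 (Harnack step).** *Let $V$ be a vector-valued polynomial in $w$. Suppose that either (a) $V(w)=c+wu$ with $\|c\|\ge5r\|u\|$, or (b) $\|V'\|\le\|V\|/(2R)$ on $|w|\le R$. Then*
$$\log\|V(r)\|\le\tfrac12\log\|V(0)\|+\tfrac12\int\log\|V\|\,d\omega.\tag{3}$$

**Lemma 2 (Admissible affine maps).** *Let $c,u$ be vectors and $A$ a linear map on $\mathbb C^d$, $d\ge1$. If $\max\{\|c\|,\beta\|A\|\}\ge m\|u\|$, then $\|c+wu+Ay\|^2$ is admissible.*

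White noise supplies the lower bound on $\|c\|$, and unheralded local noise supplies the one on $\|A\|$. Joint measurements are handled by Lemma 1(b).

### 4.2 From measurements to protocols

Write $F_g$ for $F_{g/\|g\|}$. As in the learning-tree formalism [17], a transcript $\tau$ fixes the measurement operators $E$ and batch sizes $s$ of all its rounds. Its probability is $\|g\|^{-2N_\tau}$, with $N_\tau\le N$, times a product of *factors*
$$\operatorname{Tr}\bigl[E\,\mathcal N(gg^\dagger)^{\otimes s}\bigr].\tag{4}$$
For $s=1$ the factor is $\|M^{1/2}g\|^2$, where $M=\mathcal N^\dagger(E)\succeq0$. Private randomness is included in the outcomes, and sums over continuous outcomes are read as integrals.

A *block* is a set of $d+1$ basis vectors, on whose span we use the coordinates $z=(w,y)$. The basis vector carrying $w$ in block $j$ is $e_{x_j}$.

**Lemma 3 (Adaptive protocols).** *Fix a block and a vector $g_0$ outside its span. Suppose that every factor (4), evaluated at $g=g_0+z$, is admissible in $z$. Suppose also that $\|g_0+z\|^2\le e^\kappa\|g_0+(r,0)\|^2$ on the support of $\mu$, with $\kappa\ge0$. Then, for every $x$, the numbers $a_i=\int F_{g_0+z}(x)\,d\mu_i(z)$ satisfy*
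$$a_0\le e^{N\kappa}a_1^{1/2}a_2^{1/4}a_3^{1/4}.\tag{5}$$

By Hölder's inequality, (5) is preserved under sums and averages of quadruples $(a_i)$. Summing over many blocks turns it into a statement about total variation.

**Lemma 4 (Summation over blocks).** *Let $r=m$ and $C_0=10^7$, and let $\delta\le r^2/(C_0\ell)$. Take $J$ disjoint blocks and one further basis vector $e_*$. Put $B=Jr^2/(C_0\delta)$, and consider the vectors*
$$g=\sqrt B\,e_*+z_1+\dots+z_J,\qquad z_j\in\textstyle\bigcup_i\operatorname{supp}\mu_i .$$
*Suppose that a protocol has error at most $\delta$ on all these states, and that its factors are admissible in each $z_j$ when the others are fixed. Then $N\ge B/\ell$.*

### 4.3 Matching samplers

**Lemma 5 (Sampling through tomography).** *Let $\mathcal N$ have output dimension $D'$ and a Hermiticity-preserving linear left inverse that increases operator norms by a factor of at most $G\ge1$. Then $N_1(\delta)=O(G^2D'/\delta)$.*

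*Proof sketch.* We sample from the top eigenvector of the linear estimator studied in Ref. [18]. Its first-order error has mean zero, so only the squared error biases the sample.

**Lemma 6 (Sampling through purification [16]).** *For white noise with $\delta\le\gamma\le1/2$, a measurement on $O(\gamma/\delta)$ copies accepts with probability at least $1/2$ and then has error at most $\delta/2$.*

## Supplementary Information

### Supplementary Note 1. Proofs of the four-point lemmas

**Proof of Lemma 1.** (a) The case $u=0$ is trivial, so let $\|u\|=1$ and $Q=\|V\|^2$. By the Fejér–Riesz theorem, $Q=|p|^2$ on $|w|=R$ for some $p(w)=\alpha_0+\alpha_1w$ without zeros in the open disc. Comparing coefficients gives
$$|p(w)|^2=Q(w)+\xi(R^2-|w|^2)$$
for a real $\xi$. Since $\log Q$ is subharmonic and has the same circular mean as $\log|p|^2$, we have $Q(0)\le|p(0)|^2$. Thus $\xi\ge0$.

Now $Q(r)\le1.44\,Q(0)$ and $R\ge30r$, so $(R^2-r^2)/Q(r)\ge R^2/(2Q(0))$. Therefore
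$$\frac{|p(r)|^2}{Q(r)}\ge1+\frac{\xi R^2}{2Q(0)}\ge\Bigl(1+\frac{\xi R^2}{Q(0)}\Bigr)^{1/2}=\frac{|p(0)|}{Q(0)^{1/2}}.$$
Poisson's formula gives $\frac12\int\log\|V\|\,d\omega=\log|p(r)|-\frac12\log|p(0)|$, and (3) follows.

(b) By Grönwall's inequality, $V$ either vanishes identically or has no zero on the closed disc. In the second case, choose a holomorphic $h$ with $\operatorname{Re}h=\log\|V\|$ on the circle, and put $Z=e^{-h}V$. The maximum principle gives $\|Z\|\le1$. Since $\log\|V\|$ changes by at most $1/2$ along a radius, $\|Z(0)\|\ge e^{-1/2}$.

Apply Harnack's inequality to the nonnegative harmonic function $1-\operatorname{Re}\langle a,Z\rangle$, where $a=Z(r)/\|Z(r)\|$. With $-\log s\ge1-s\ge-s\log s$, this gives
$$-\log\|Z(r)\|\ge1-\|Z(r)\|\ge\tfrac{29}{31}\bigl(1-\|Z(0)\|\bigr)\ge-\tfrac{29}{31}e^{-1/2}\log\|Z(0)\|\ge-\tfrac12\log\|Z(0)\|.$$
This is (3), because $\frac12\int\log\|V\|\,d\omega=\operatorname{Re}h(r)-\frac12\operatorname{Re}h(0)$. ∎

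**Proof of Lemma 2.** Put $\Lambda=\|A\|$. For every vector $b$ and every $s>0$,
$$\mathbb E_y\log\|b+sAy\|\ge\log\max\{\|b\|,s\beta\Lambda\}.\tag{S1}$$
To see this, project onto a unit vector $a$ and average over the global phase of $y$. Jensen's formula gives the lower bound $\mathbb E\log\max\{|\langle a,b\rangle|,s|\langle a,Ay\rangle|\}$. Now take $a$ along $b$, or along a top left singular vector of $A$.

Let $I_i=\int\log\|c+wu+Ay\|\,d\mu_i$. We must show that $I_0\le\frac12I_1+\frac14I_2+\frac14I_3$. For $u=0$ this follows from (S1), so let $\|u\|=1$. By (S1), $I_1\ge I_0$, so the inequality $I_0\le\frac12(I_2+I_3)$ is sufficient.

*Case 1: $\|c+Ay\|\ge5r$ for every unit vector $y$.* Apply Lemma 1(a) to $c+Ay+wu$ and average over $y$. By (S1), $I_0\le\frac12(I_2+I_3)$.

In the remaining cases $\|c\|\le5r+\Lambda$.

*Case 2: $\Lambda\ge6r$.* Then $I_0\le\log(2\Lambda)$. By (S1), $I_1\ge\log(K\beta\Lambda)$ and $I_2,I_3\ge\log(\beta\Lambda)$. The weighted mean is therefore at least $\log(\sqrt K\beta\Lambda)=\log(2\Lambda)$.

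*Case 3: $\Lambda<6r$.* The number $\xi=\max\{\|c\|,\beta\Lambda\}$ lies in $[m,11r]$. We have $I_0\le\log(\xi+r)$, $I_2\ge\log\xi$ and $I_3\ge\log(R-17r)$. Moreover,
$$(\xi+r)^2/\xi=\xi+2r+r^2/\xi\le13r+r^2/m=R-17r,$$
so $2I_0\le I_2+I_3$. ∎

**Proof of Lemma 3.** Let $P_\tau(z)$ be the probability of the transcript $\tau$, and let $(\theta_1,\theta_2,\theta_3)=(\frac12,\frac14,\frac14)$. Add (2) over the factors of $\tau$, include the normalization, and apply Jensen's inequality:
$$\log P_\tau(r,0)\le N\kappa+\int\log P_\tau\,d\mu\le N\kappa+\sum_{i=1}^3\theta_i\log\int P_\tau\,d\mu_i .$$
Exponentiate and multiply by the probability of outputting $x$ after $\tau$, which does not depend on $z$. Summing over $\tau$ with Hölder's inequality gives (5). ∎

**Proof of Lemma 4.** Give the blocks independent uniform types $i_j\in\{0,1,2,3\}$ and draw $z_j\sim\mu_{i_j}$ independently. Define
$$a_i=\sum_j\mathbb E[F_g(x_j)\mid i_j=i],\qquad b_i=\sum_j\mathbb E\bigl[|w_j|^2/\|g\|^2\mid i_j=i\bigr].$$
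Apply Lemma 3 to each block with $\kappa=\ell/B$, average over the other blocks, and sum over $j$. This gives (5) for these $a_i$.

The random set $S_i=\{x_j:i_j=i\}$ has expected probability $a_i/4$ under the protocol and $b_i/4$ under the Born distribution. Hence $|a_i-b_i|\le4\delta$.

The condition on $\delta$ gives $J\ell\le B$, so $B\le\|g\|^2\le2B$. Since $R=31r$,
$$b_0\ge C_0\delta/2,\qquad b_1\le C_0\delta,\qquad b_2=0,\qquad b_3\le961C_0\delta .$$
Consequently
$$e^{N\ell/B}\ge\frac{C_0/2-4}{(C_0+4)^{1/2}\,4^{1/4}\,(961C_0+4)^{1/4}}>3,$$
and $N\ge B/\ell$. ∎

### Supplementary Note 2. Proofs of the upper bounds

**Proof of Lemma 5.** Let $P=\psi\psi^\dagger$ and $\rho=\mathcal N(P)$. Measure $N\ge D'$ copies with the uniform measurement $D'vv^\dagger dv$, and let $\hat\rho$ be the mean of $(D'+1)vv^\dagger-I$. For a fixed unit vector $a$, Haar integration shows that $Y=(D'+1)|\langle a,v\rangle|^2$ satisfies
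$$\mathbb EY^j=\frac{(D'+1)^j\,j!\,(1+j\langle a,\rho a\rangle)}{(D'+1)\cdots(D'+j)}\le(j+1)! .$$
The case $j=1$ shows that $\hat\rho$ is unbiased. Bernstein's inequality and a $\frac14$-net of the sphere give
$$\Pr[\|\hat\rho-\rho\|>2s]\le2\cdot9^{2D'}e^{-c_1N\min\{s,s^2\}}$$
for an absolute $c_1>0$. Integration yields $\mathbb E\|\hat\rho-\rho\|^2=O(D'/N)$. The left inverse thus maps $\hat\rho$ to $P+X$, where $X$ is Hermitian, $\mathbb EX=0$ and $\mathbb E\|X\|^2=O(G^2D'/N)$.

Let $\hat P$ project onto a top eigenvector of $P+X$, and put $\varepsilon=\|X\|$ and $P^\perp=I-P$. We claim that
$$\|\hat P-P-P^\perp XP-PXP^\perp\|_1\le40\varepsilon^2.\tag{S2}$$
If $\varepsilon\ge1/4$, the left side is at most $2+2\varepsilon\le40\varepsilon^2$.

Otherwise the top eigenvalue $\lambda_1$ is within $\varepsilon$ of $1$, and the eigenvector can be scaled to $\psi+f$ with $f\perp\psi$. The equation $\lambda_1f=P^\perp X(\psi+f)$ gives $\|f\|\le2\varepsilon$ and $\|f-P^\perp X\psi\|\le4\varepsilon^2$. Expand $\hat P=(\psi+f)(\psi+f)^\dagger/(1+\|f\|^2)$. The normalization, the term $ff^\dagger$ and the two cross terms each contribute at most $4\varepsilon^2$ to the left side, which proves (S2).

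The linear terms in (S2) have mean zero, so $\|\mathbb E\hat P-P\|_1=O(G^2D'/N)$. Output $x$ with probability $\langle e_x,\hat Pe_x\rangle$. The output law is the diagonal of $\mathbb E\hat P$, and the lemma follows. ∎

**Proof of Lemma 6.** Let $\rho_i$ be the state $P$ with white noise $\gamma_i$, and put $\nu_i=\gamma_i/(1-\gamma_i)$. Thus $\nu_0\le2\gamma\le1$. A swap test on two copies of $\rho_i$ accepts with probability $(1+\operatorname{Tr}\rho_i^2)/2\ge1/(1+\nu_i)$. It leaves one register in the state $\rho_{i+1}\propto\rho_i+\rho_i^2$, for which
$$\nu_{i+1}=\nu_i\,\frac{1+\gamma_i/D}{2-\gamma_i+2\gamma_i/D}\le\nu_i\,\frac{1+\nu_i}{2+\nu_i}.$$
Hence $\nu_i\le(2/3)^i$ and $\prod_i(1+\nu_i)\le e^3$. It follows that $\nu_j\le e^32^{-j}\nu_0$, and that preparing $\rho_j$ recursively uses at most $e^32^j$ copies on average.

Choose $2^j=O(\gamma/\delta)$ with $\nu_j\le\delta/2$. Reject if more than $2e^32^j$ copies are needed, which has probability at most $1/2$. Otherwise measure $\rho_j$ in the computational basis. ∎

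### Supplementary Note 3. Proofs of Theorems 1–3

**Proof of Theorem 1.** *Part 1.* By (1), for each $a$ there is a unit vector $v_a$ in the kernel of $\Phi(I-e_ae_a^\dagger)$ with $s_a=\langle v_a,\Phi(e_ae_a^\dagger)v_a\rangle>0$. The positive matrix $\Phi^\dagger(v_av_a^\dagger)$ has only one nonzero diagonal entry, so it equals $s_ae_ae_a^\dagger$.

Put $s=2^{-k}\min_as_a$ and $E_a=(s/s_a)v_av_a^\dagger$. Then $\sum_aE_a\preceq I$ and $\Phi^\dagger(E_a)=s\,e_ae_a^\dagger$. Measure these operators on the noisy register and the computational basis elsewhere. Each string $x$ is returned with probability exactly $s\,q_\psi(x)$.

*Part 2.* If (1) fails at $a$, then $\Phi(I-e_ae_a^\dagger)\succeq\nu\,\Phi(e_ae_a^\dagger)$ for some $\nu>0$. Let $d=2^k-1$ and $r=m=\beta\sqrt{\nu/d}$. For every nonzero $j\in\{0,1\}^{n-k}$, form a block from the strings with prefix $j$, and let $x_j=(j,a)$. Take $e_*=e_{0^n}$.

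As a function of block $j$, a factor is $\|c+wu+Ay\|^2$. Here $u=M^{1/2}e_{x_j}$, and $A$ is the restriction of $M^{1/2}$ to the other $d$ basis vectors of the block. Therefore
$$d\|A\|^2\ge\operatorname{Tr}A^\dagger A=\operatorname{Tr}\bigl[E\,\bigl(e_je_j^\dagger\otimes\Phi(I-e_ae_a^\dagger)\bigr)\bigr]\ge\nu\|u\|^2 .$$
The factor is admissible by Lemma 2. For $\delta\le r^2/(C_0\ell)$, Lemma 4 gives
$$N\ge\frac{(2^{n-k}-1)\,r^2}{C_0\ell\,\delta}.$$
For a bit flip with probability $\epsilon<1/2$ we may take $\nu=\epsilon$. Then $r^2/\ell\ge\epsilon/977$, which gives the example in Section 2.2.

*Part 3.* An injective $\Phi$ has a Hermiticity-preserving left inverse $\Psi$. Writing $\Psi(X)$ as a finite sum of terms $A_iXB_i$ bounds the norm of $\mathrm{id}\otimes\Psi$ independently of $n$. Now apply Lemma 5. ∎

**Proof of Theorem 2.** *Choice of scales.* Let $m'^2=\gamma'/(1-\gamma')$, and fix $m$ with $m'^2<m^2<\gamma/(1-\gamma)$. Use $d=1$, so that $\beta=1$ and $K=4$. Put $T(w,y)=|w|^2+m'^2|y|^2$ for Pauli noise and $T(w,y)=|w|^2+m'^2$ for white noise. The means $T_i=\int T\,d\mu_i$ satisfy
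$$T_0\ge r^2,\qquad T_1\le r^2+16m'^2,\qquad T_2=m'^2,\qquad T_3=R^2+m'^2 .$$
As $r\to\infty$ we have $R\sim r^2/m$. Hence the ratio $T_1^{1/2}T_2^{1/4}T_3^{1/4}/T_0$ has upper limit at most $\sqrt{m'/m}<1$. Fix an $r$ for which the ratio is below one.

Let $\zeta$ be uniform in a small ball around the origin of $\mathbb C^2$. Let $\tilde\mu_i$ be the law of $z+\zeta$, where $z\sim\mu_i$ is independent of $\zeta$. If the ball is small enough, the means $\tilde T_i=\int T\,d\tilde\mu_i$ still satisfy
$$\tilde T_1^{1/2}\tilde T_2^{1/4}\tilde T_3^{1/4}<\tilde T_0.\tag{S3}$$
The $\tilde\mu_i$ have bounded Lebesgue densities and are supported in a ball $\|z\|^2\le\tilde\ell$. Their densities with respect to the standard complex Gaussian are therefore bounded by some $H$. None of these constants depends on $n$.

*Admissibility.* Generate $\psi$ by normalizing a standard complex Gaussian vector $g$. Split the basis into the $D/2$ blocks $\{(j,0),(j,1)\}$, with $x_j=(j,0)$. Let $g_{-j}$ be the part of $g$ outside block $j$, and let $\mathcal G_j$ be the event $|\,\|g_{-j}\|^2/D-1|\le1/n$. It has probability $1-o(1)$. On this event put $g_0=g_{-j}+\zeta$, and write a factor as $\|c+wu+Ay\|^2$.

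For Pauli noise, $\Phi(e_1e_1^\dagger)\succeq\frac\gamma{1-\gamma}\Phi(e_0e_0^\dagger)$, so $\|A\|\ge m\|u\|$. For white noise,
$$\|c\|^2\ge\gamma(1-1/n)\operatorname{Tr}E,\qquad\|u\|^2\le(1-\gamma+\gamma/D)\operatorname{Tr}E,$$
so $\|c\|\ge m\|u\|$ for large $n$. In both cases Lemmas 2 and 3 apply, with $\kappa=2\tilde\ell/D$.

*Averaging.* Let $\mathbb E_{j,i}$ denote expectation with Gaussian $g_{-j}$ and with block $j$ drawn from $\tilde\mu_i$. Put
$$a_i=\sum_j\mathbb E_{j,i}\bigl[1_{\mathcal G_j}F_\psi(x_j)\bigr],\qquad b_i=\sum_j\mathbb E_{j,i}\bigl[1_{\mathcal G_j}q^{\gamma'}_\psi(x_j)\bigr].$$
Averaging over $g_{-j}$ and $\zeta$ and summing over $j$ shows that the $a_i$ satisfy (5). The density bound and the accuracy of the protocol give $|a_i-b_i|\le2H\delta_0$.

On $\mathcal G_j$ we have $D\,q_\psi^{\gamma'}(x_j)=(1-\gamma')T+o(1)$, uniformly over the supports of the $\tilde\mu_i$. Thus $b_i=(1-\gamma')\tilde T_i/2+o(1)$. By (S3), for small $\delta_0$ and large $n$, the ratio $a_1^{1/2}a_2^{1/4}a_3^{1/4}/a_0$ is at most a constant below one. Then (5) forces $2\tilde\ell N/D$ to exceed a positive constant. ∎

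**Proof of Theorem 3.** The inverse of white noise increases operator norms by a factor of at most $3$, so Lemma 5 gives $N_t(\delta)=O(D/\delta)$. Repeating the measurement of Lemma 6 $\lceil\log_2(2/\delta)\rceil$ times gives the bound for $t\ge C\gamma/\delta$.

For the lower bound, let $t\le c\gamma/\delta$. In particular $\delta\le c$ and $t\le1/\delta\le D$. We may assume that $N\le D/\delta$. We use the states of Lemma 4 with $d=0$, $r=m=1$, $J=D-1$ and accuracy $2\delta$. Thus $R=31$, $\ell=961$ and $B=J/(2C_0\delta)$. For a small absolute $c$,
$$J\ell\le B,\qquad\gamma B/D\ge186^2\,t.\tag{S4}$$

*Removing repeated strings.* On $s\le t$ copies, let $\Pi$ project onto the basis states in which no string other than that of $e_*$ occurs more than four times. Each such string has probability at most $\ell/B+1/D\le3/D$ in the noisy state $\rho$. Hence
$$p:=1-\operatorname{Tr}\Pi\rho^{\otimes s}\le D\,\frac{t^5}{120}\Bigl(\frac3D\Bigr)^5 .$$
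The gentle measurement lemma gives $\|\rho^{\otimes s}-\Pi\rho^{\otimes s}\Pi\|_1\le2\sqrt p\le3t^{5/2}/D^2$.

Replace every measurement operator $E$ by $\Pi E\Pi$, and abort on the outcome $I-\Pi$. Changing one round at a time shows that the probability of any set of outputs moves by at most
$$3Nt^{5/2}/D^2\le3\delta^{-7/2}/D\le3\delta^{3/2}\le\delta .$$
The modified protocol therefore has error at most $2\delta$. It remains to show that its factors are admissible.

*Purifying the noise.* Let $\eta=1-\gamma$. Take the environment $\mathbb Co\oplus(\mathbb C^D\otimes\mathbb C^D)$, where $o$ is a unit vector, and define
$$Wg=\sqrt\eta\;g\otimes o+\sqrt{\gamma/D}\,\sum_ze_z\otimes(e_z\otimes g).$$
Tracing out the environment gives $\mathcal N(gg^\dagger)$. For $x=x_j$ and $g=g_0+we_x$, a modified factor is thus $\|V(w)\|^2$, where
$$V(w)=(E^{1/2}\Pi\otimes I)(Wg)^{\otimes s}$$
is a polynomial in $w$.

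*Bounding the derivative.* Fix $w$, and define two operators on the environment,
$$K_1=\sqrt{\eta D/\gamma}\;\frac{o\,(e_x\otimes g)^\dagger}{\|g\|^2},\qquad K_2=0\oplus\Bigl(I\otimes\frac{e_xg^\dagger}{\|g\|^2}\Bigr).$$
Substitution shows that $We_x=(I\otimes(K_1+K_2))Wg$. Operators on the environment commute with $E^{1/2}\Pi$, so
$$V'(w)=\sum_{i=1}^s\bigl(K_1^{(i)}+K_2^{(i)}\bigr)V(w),$$
where $i$ indexes the copies.

Let $P_x=0\oplus(e_xe_x^\dagger\otimes I)$. Since $\|g\|^2\ge B$, we have $K_1^\dagger K_1\preceq\frac D{\gamma B}P_x$ and $\|K_2\|\le B^{-1/2}$. In $Wg$, the component selected by $P_x$ has the system in state $e_x$. After $\Pi$, at most four environments therefore lie in the range of $P_x$. This remains true after $E^{1/2}$, so $\sum_i\|P_x^{(i)}V\|^2\le4\|V\|^2$. By Cauchy–Schwarz, $t\le D$ and (S4),
$$\|V'\|\le\Bigl(2\sqrt{\frac{tD}{\gamma B}}+\frac t{\sqrt B}\Bigr)\|V\|\le3\sqrt{\frac{tD}{\gamma B}}\,\|V\|\le\frac{\|V\|}{2R}.$$
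Lemma 1(b) gives (3), which is admissibility for $d=0$. Lemma 4 now yields $N\ge(D-1)/(1922\,C_0\delta)$. ∎

### Supplementary Note 4. Proof of Theorem 4

The construction combines pseudorandom labels, as used for distribution learning in Refs. [19,20], with von Neumann's restoration by majority [21]. A *fault* is a hardware error or an inserted Pauli. Put $h=\lfloor n/2\rfloor$.

**The function.** Publish $n$ independent moduli as in Assumption 1, together with $n$ random $n$-bit strings. Let key bit $i$ be the inner product modulo two of string $i$ with the smaller factor of modulus $i$. By the Goldreich–Levin theorem and a hybrid argument, the key is classically indistinguishable from uniform given the public data [22].

One-way functions yield pseudorandom functions [22]. The key therefore defines a function $f:\{0,1\}^{n-1}\to\{0,1\}$ that no efficient classical algorithm, given the public data and oracle access, distinguishes from a random function. By Shor's algorithm, a polynomial-size quantum circuit built from the public data evaluates $f$ with error at most $2^{-n}$. We call this circuit an *evaluator*.

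**Restoring chains.** A *chain* has $h+1$ stages. Each stage writes $2h+1$ new bits. Each new bit is the majority of the previous $2h+1$ bits, computed by a separate subcircuit that first copies them with CNOT gates. One fault either flips one of the bits being read or spoils the output of one subcircuit. With at most $h$ faults in total, two facts follow.

- Some stage is fault-free, and its outputs all agree.
- Suppose that the inputs of a stage equal $b$, apart from at most one bit per earlier fault. Then every fault-free subcircuit from that stage onwards reads at most $h$ wrong bits and returns $b$.

We build the subcircuits from NOT gates and AND gates onto fresh qubits. Each AND is a Toffoli gate up to relative phases, made of rotations of the target and CNOTs onto it [23]. Every qubit in a chain is thus written once and afterwards used only as a control, so it can be regarded as measured once written. Pauli faults preserve this property. A chain with known classical inputs and known faults can therefore be simulated classically in polynomial time.

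**The circuit.** It has four parts.

1. Each bit of $z\in\{0,1\}^{n-1}$ is prepared by a Hadamard gate, copied $2h+1$ times, and passed through its own chain.
2. For each $i\le2h+1$, a separate evaluator reads the $i$th copy of $z$ through CNOT gates and computes $f$.
3. The $2h+1$ results pass through a chain.
4. The first resulting bit undergoes repeated CZ gates with a spare qubit. This *delay line* contains a fraction $1-1/n$ of all two-qubit gates.

The output consists of the first copy of $z$ and the delayed bit. The delayed bit meets $(1-1/n)L/2$ locations in the delay line, each of which flips it with probability $2\lambda/(3L)$. The net flip probability is
$$\epsilon_\lambda=\tfrac12\bigl(1-e^{-2\lambda/3}\bigr)+o(1).$$
A hardware error occurs elsewhere with probability at most $\lambda/n$. Hence $q^\lambda$ is within $o(1)$ of the law of $(z,f(z)\oplus e)$, where $z$ is uniform and $e$ is Bernoulli with mean $\epsilon_\lambda$. The same holds for $\lambda'$. A raw sample is therefore at distance $\Delta+o(1)$ from $q^{\lambda'}$.

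**Simulating an execution.** Given the inserted Paulis, draw the hardware errors. Except with exponentially small probability, parts 1–3 contain at most $h$ faults. Simulate part 1, and let $z^*$ consist of the common values after the first fault-free stage of each chain. At least $n-1-h$ bits of $z^*$ are produced without any fault, and these bits are independent and uniform.

Each fault in parts 1 and 2 spoils at most one evaluator. All other evaluators return $f(z^*)$, except with exponentially small probability. The first fault-free stage of part 3 therefore outputs $f(z^*)$ on every wire, whatever the spoiled evaluators return. The rest of the circuit, and the known flips of the output copy of $z$, can be simulated classically. An execution is thus simulated to exponentially small error with the single query $f(z^*)$.

**Conclusion.** Run the protocol against this simulator and test whether its output $(z,b)$ satisfies $b=f(z)$. This is an efficient classical oracle algorithm, so replacing $f$ by a random function changes its acceptance probability negligibly.

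With a random $f$, the polynomially many strings $z^*$ are distinct except with negligible probability. Reveal to the protocol these strings and all faults outside the delay line. When the strings are distinct, each value of $f$ enters at most one execution. There it affects only the last output bit, which is then flipped independently with probability $\epsilon_\lambda$. Changing one value of $f$ therefore changes the likelihood of the transcript by a factor of at most $(1-\epsilon_\lambda)/\epsilon_\lambda$. For every $(z,b)$, the posterior probability of $b=f(z)$ is then at most $1-\epsilon_\lambda$.

The real protocol consequently passes the test with probability at most $1-\epsilon_\lambda+o(1)$. A sample of $q^{\lambda'}$ passes it with probability $1-\epsilon_{\lambda'}-o(1)$. The expected total variation distance is at least $\epsilon_\lambda-\epsilon_{\lambda'}-o(1)=\Delta-o(1)$. ∎
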